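\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\R{{\mathbb R}}
\def\C{{\mathcal C}}
\def\M{{\mathcal M}}
\def\F{{\mathcal F}}
\def\BB{{\mathcal B}}
\def\NN{{\mathcal N}}
\def\OO{{\mathcal O}}
\def\VV{{\mathcal V}}
\def\LL{{\mathcal L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Dictionary Learning Reaches a Local Minimum\\ for Typical Training Sets and Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dictionary learning fits a set of atoms over which data have sparse representations. The online algorithm of Mairal, Bach, Ponce and Sapiro is known to approach the stationary set of this problem, provided that its surrogates stay strongly convex and its sparse codes stay unique. We prove that, for typical data, it converges almost surely to a single dictionary, and that this dictionary is a strict local minimizer. When rarely used atoms are purged, neither assumption is needed and both become conclusions. Without purging, the result holds exactly on the event that no atom dies out. Typical data include almost every large training set drawn from a positive density on a ball or sphere, an open dense set of densities, and arbitrarily small perturbations of any compactly supported distribution. We also determine the exact exponent of convergence.
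\end{abstract}

\section{Introduction}
Learned dictionaries are a standard model for images and other signals, and the algorithm of \citet{mbps} is a standard way to fit them. It encodes one sample at a time, adds the result to a quadratic surrogate of the cost, and minimizes that surrogate. Its main guarantee is that the distance from the iterates to the stationary set tends to zero almost surely. Three assumptions are made: {\bf (A)} the data have compact support; {\bf (B)} the surrogates are uniformly strongly convex; {\bf (C)} the atoms that are most correlated with any residual are uniformly linearly independent. The last two concern the trajectory of the algorithm itself.

This analysis has been extended to general surrogates \citep{mairal13,razaviyayn}, to subsampled updates \citep{mensch} and to Markovian data \citep{lnb}. \citet{lyu} bounds a first-order optimality gap for the expected cost by $t^{-1/4}$ up to logarithms, and by $t^{-1/2}$ under a further assumption. These are first-order guarantees, so they do not exclude saddle points. Recovery results such as those of \citet{ruetz} are of a different kind, since they require a generative model and a good initialization.

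The general theory of stochastic approximation does not fill the gap. Classical avoidance theorems \citep{pemantle,brandiere} require a smooth mean field and noise in an unstable direction; see \citet{qiu} for a recent pathwise approach. Generic convergence of subgradient methods to local minimizers is known for definable functions that are subdifferentially regular or weakly convex \citep{ddj,bhs}. The dictionary learning cost need not be definable, and it has concave kinks where codes are not unique. Such kinks can be avoided with added noise \citep{schechtman}, but can attract a subgradient method whose noise is bounded \citep{lihu}. We show here that the sampling noise of online dictionary learning is typically enough to avoid both kinks and saddle points.

Sections~\ref{sec:problem} and~\ref{sec:algo} describe the problem and the algorithm. Section~\ref{sec:conv} proves convergence under a nondegeneracy condition on the data alone, and Section~\ref{sec:typical} proves that this condition is typical.

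\subsection{Contributions}
\begin{itemize}
\item For nondegenerate data, and with a precise version of the purging heuristic of \citet{mbps}, the iterates converge almost surely to a strict local minimizer, without {\bf (B)} or {\bf (C)}. For the basic algorithm, {\bf (C)} is dropped and {\bf (B)} is replaced by a weaker condition that is also necessary (Theorem~\ref{th:main}).
\item The error decays with the exact exponent $\min\{(1+\rho)\mu,1/2\}$. Here $\rho$ is the forgetting parameter of the algorithm and $\mu$ compares the curvatures of the cost and of its surrogate at the limit.
\item Almost every large training set drawn from a positive density is nondegenerate. Nondegenerate distributions are also open and dense among densities, and dense among all distributions (Theorem~\ref{th:typical}).
\item For every density, degenerate or not, strict saddle points are avoided on the event that no atom dies out (Proposition~\ref{prop:density}).
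\end{itemize}
Some restriction on the data is unavoidable, since a rotation-invariant distribution has no strict local minimizer.

\subsection{Notation}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product. The columns of $D$ and $U$ are $d_j$ and $u_j$. The matrix $D_\Lambda$ keeps the columns indexed by $\Lambda$, and $D^{j\leftarrow d}$ is $D$ with column $j$ replaced by $d$. Positive constants $c,C$ may change from line to line; in pathwise arguments they may depend on the sample path.

\section{Problem Statement}\label{sec:problem}
Fix $m\ge2$, $k\ge1$ and $\lambda>0$. We assume {\bf (A)} throughout: the distribution $p$ is supported in a compact set $K\subset\R^m$. Let
\[
q(x,\alpha,D)=\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1,\qquad
\ell(x,D)=\min_{\alpha\in\R^k}q(x,\alpha,D),\qquad f(D)=\E_{x\sim p}\,\ell(x,D).
\]
The goal is to minimize $f$ over $\C=\{D\in\R^{m\times k}:\|d_j\|\le1\text{ for all }j\}$. When $p$ is uniform on a training set, $f$ is the empirical cost. The dictionaries with unit columns form a connected analytic manifold $\M$ of dimension $N=k(m-1)$. Its tangent space is $T_D=\{U:d_j^Tu_j=0\text{ for all }j\}$, with orthogonal projector $P_D$. We write $\grad f=P_D\nabla f$.

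A minimizer $\alpha$ of $q(x,\cdot,D)$ is called a \emph{code}. Comparison with $\alpha=0$ gives a uniform bound $\|\alpha\|_1\le\bar a$, so $\ell(x,\cdot)$ is uniformly Lipschitz on $\C$. All codes share one residual $r=x-D\alpha$, which is continuous in $(x,D)$. They are characterized by
\begin{equation}\label{eq:kkt}
|d_j^Tr|\le\lambda,\qquad \alpha[j]\,d_j^Tr=\lambda|\alpha[j]|\qquad(1\le j\le k).
\end{equation}
Let $\Lambda=\Lambda(x,D)=\{j:|d_j^Tr|=\lambda\}$, and let $\sigma$ list the signs of $d_j^Tr$ on $\Lambda$. If $D_\Lambda$ has independent columns, then the code is unique, vanishes outside $\Lambda$, and satisfies
\begin{equation}\label{eq:code}
\alpha_\Lambda=(D_\Lambda^TD_\Lambda)^{-1}(D_\Lambda^Tx-\lambda\sigma).
\end{equation}
We then call $x$ \emph{strictly complementary} at $D$ if $\alpha_\Lambda$ has no zero entry. For fixed $D$, zero entries occur only for $x$ in finitely many hyperplanes. A point $D\in\M$ is \emph{smooth} if $D_\Lambda$ has independent columns for every $x$ in the support of $p$, and $p$-almost every $x$ is strictly complementary. Given a choice of codes, set
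\[
g(x,D)=-P_D(r\alpha^T),\qquad S(x,D)=(\alpha\alpha^T,x\alpha^T),\qquad S(D)=\E\,S(x,D).
\]

Let $\M^\circ\subset\M$ consist of the dictionaries in general position \citep{tibshirani}: any $m+1$ or fewer columns, with any signs, are affinely independent. On $\M^\circ$, the matrix $D_\Lambda$ has independent columns for every $x$. Indeed, its signed columns lie in the hyperplane $\{d:d^Tr=\lambda\}$, so a minimal linear dependence among them would be an affine one. We have $\M^\circ=\M\cap\{\varphi>0\}$, where the polynomial $\varphi\ge0$ is the product of the corresponding Gram determinants. No factor vanishes identically on $\M$, so $\M^\circ$ is open and dense.

\begin{lemma}{\bf [Regularity of the codes].}\label{lem:reg}
Suppose that $D^\star_\Lambda$ has independent columns for every $x$ in the support of $p$. On a ball around $D^\star$, the code is unique and Lipschitz in $D$, uniformly in such $x$, and $\nabla f=-\E[r\alpha^T]$. If $D^\star$ is smooth, then $S$ is strictly differentiable there: for a linear map $S'$,
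\[
S(D)-S(\tilde D)=S'(D-\tilde D)+o(\|D-\tilde D\|)\qquad\text{as }D,\tilde D\to D^\star.
\]
\end{lemma}
\begin{proof}
By compactness and continuity of $r$, for $D$ near $D^\star$ each set $\Lambda(x,D)$ is contained in some $\Lambda(x',D^\star)$ with $x'$ in the support. The code is therefore unique, hence continuous. It is given by one of the finitely many formulas \eqref{eq:code}, which have a common Lipschitz constant. A continuous selection of finitely many $L$-Lipschitz functions on a convex set is $L$-Lipschitz. The gradient formula follows from the theorem of \citet{danskin}. If $x$ is strictly complementary at $D^\star$, a single formula holds near $D^\star$, so the last claim follows by dominated convergence.
\end{proof}

Let $D^\star$ be smooth with $\grad f(D^\star)=0$. By \eqref{eq:kkt}, $\nabla f(D^\star)=-D^\star\diag\nu$ with $\nu[j]=\lambda\E|\alpha[j]|$. The derivative of $\grad f$ at $D^\star$ is the self-adjoint operator $QU=P_{D^\star}(\nabla^2f\,[U]+U\diag\nu)$ on $T_{D^\star}$. Differentiating \eqref{eq:code} gives
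\begin{equation}\label{eq:hess}
\ip U{QU}=\E\big[\|U\alpha\|^2-z^T(D_\Lambda^{\star T}D^\star_\Lambda)^{-1}z\big]+\sum_j\nu[j]\|u_j\|^2,
\qquad z=D_\Lambda^{\star T}U\alpha-U_\Lambda^Tr.
\end{equation}
Thus $Q\preceq H$, where $HU=P_{D^\star}\big(U(\E[\alpha\alpha^T]+\diag\nu)\big)$. If all $\nu[j]$ are positive, we call $D^\star$ a \emph{regular critical point} and define
\[
\mu(D^\star)=\min_{U\in T_{D^\star}\setminus\{0\}}\frac{\ip U{QU}}{\ip U{HU}}\le1 .
\]
If $\mu(D^\star)>0$, the second-order sufficient conditions hold, and $D^\star$ is a strict local minimizer of $f$ on $\C$. If $\mu(D^\star)<0$, we call $D^\star$ a \emph{strict saddle point}.

\section{Online Dictionary Learning}\label{sec:algo}
\subsection{Algorithm Outline}
The inputs are $D_0\in\C$, statistics $s_0=(A_0,B_0)$ with $A_0\succeq0$, a threshold $\kappa\ge0$, a number $\eta>0$, and deterministic weights $w_t\in(0,1]$ with $tw_t\to\gamma\in[1,\infty)$. Iteration $t\ge1$ has three steps.
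\begin{enumerate}
\item Draw $x_t\sim p$ independently of the past, compute a code $\alpha_t$ of $x_t$ over $D_{t-1}$, and set
\[
s_t=(A_t,B_t)=(1-w_t)s_{t-1}+w_t(\alpha_t\alpha_t^T,x_t\alpha_t^T).
\]
\item If $t$ lies in a holding period, set $D_t=D_{t-1}$ and skip step 3. Otherwise choose
\begin{equation}\label{eq:update}
D_t\in\operatorname*{arg\,min}_{D\in\C}\ \tfrac12\Tr(D^TDA_t)-\Tr(D^TB_t).
\end{equation}
\item (Purge.) If $A_t[j,j]<\kappa$ for some $j$, take the first such $j$ and replace column $j$ of $D_t$ by $y/\|y\|$, for a fresh sample $y\sim p$ (with $0/0=0$). Halve $\kappa$, and declare the next $\lceil\eta t\rceil$ iterations a holding period.
\end{enumerate}
Ties may be broken in any measurable way, with one convention: of two columns that are equal up to sign, the one with the larger index gets coefficient zero. This can always be arranged by merging coefficients. We write $\F_t$ for the history up to the end of iteration $t$.

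With $\kappa=0$ and $w_t=1/t$, this is Algorithm 1 of \citet{mbps}, with normalized statistics. Their slow start corresponds to $w_t=1/(t+t_0)$. Their forgetting rule with parameter $\rho\ge0$ corresponds to $1/w_t=\sum_{i\le t}(i/t)^\rho$, so that $\gamma=1+\rho$. They also recommend, without analysis, replacing seldom used atoms by random samples. Step 3 formalizes that advice; the halving and the holding period, which amounts to one large mini-batch, are our additions.

\subsection{Dictionary Update}
Let $\OO$ be the set of pairs $s=(A,B)$, with $A$ symmetric, such that
\[
B=D(A+\diag\nu)\quad\text{for some }D\in\M\text{ and }\nu\in(0,\infty)^k\text{ with }A+\diag\nu\succ0 .
\]
For such $s$ the Lagrangian of \eqref{eq:update} is strictly convex and stationary at $D$. Hence $D=D(s)$ is the unique solution of \eqref{eq:update}. The derivative of $(D,\nu)\mapsto D(A+\diag\nu)$ on $\M\times\R^k$ is
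\[
(U,\dot\nu)\mapsto U(A+\diag\nu)+D\diag\dot\nu .
\]
Pairing with $U$ shows that it is injective, hence invertible. By the implicit function theorem, $\OO$ is open, $D(\cdot)$ is smooth on $\OO$, and
\begin{equation}\label{eq:ift}
D'(s)(\dot A,\dot B)=H_s^{-1}P_D(\dot B-D\dot A),\qquad H_sU=P_D\big(U(A+\diag\nu)\big).
\end{equation}
The operator $H_s$ is self-adjoint and positive definite on $T_D$. Since $P_D(B-DA)=0$,
\begin{equation}\label{eq:direction}
D'(s)\big(S(x,D(s))-s\big)=-H_s^{-1}g(x,D(s))
\end{equation}
for any choice of code. The sets $\OO_n=\{s\in\OO:\|s\|\le n,\ A\succeq0,\ \min_j\nu[j]\ge1/n\}$ are compact. If $D^\star$ is a regular critical point, then $s^\star=S(D^\star)$ lies in $\OO$, with $D(s^\star)=D^\star$ and $H_{s^\star}=H$.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Assumptions}
Let $\delta_{ij}(D)=\min_\pm\|d_i\pm d_j\|$ and $\M_\delta=\{D\in\M:\delta_{ij}(D)\ge\delta\text{ for all }i\ne j\}$. We call $p$ \emph{nondegenerate} if there are $\delta,c_0>0$ such that the following hold for every measurable choice of codes.
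\begin{description}
\item[(N1) Nearly equal atoms are not stationary.] If $D\in\M$ and $0<\delta_{ij}(D)<\delta$ for some $i,j$, then $\|\E\,g(x,D)\|>c_0$.
\item[(N2) The samples excite all directions.] If $D\in\M_{\delta/2}$, then $\E[\alpha\alpha^T]\succeq c_0I$ and $\E|\ip{g(x,D)}U|\ge c_0\|U\|$ for all $U\in T_D$.
\item[(N3) A new atom is useful.] For all $D\in\C$ and all $j$, a sample $y\sim p$ satisfies $f(D^{j\leftarrow y/\|y\|})\le f(D^{j\leftarrow0})-c_0$ with probability at least $c_0$.
\item[(N4) Small gradients stay away from the kinks.] The set $Y=\{D\in\M^\circ:\|\grad f(D)\|\le c_0\}$ is compact.
\item[(N5) Critical points are nondegenerate.] Every zero of $\grad f$ in $\M^\circ$ is smooth and has $Q$ invertible.
\end{description}
These conditions do not involve the algorithm, and Section~\ref{sec:typical} proves all five for typical data. We also use the event that no atom dies out,
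\[
\BB=\Big\{\liminf_{t\to\infty}\ \min_jA_t[j,j]>0\Big\}.
\]
It is implied by {\bf (B)}, which bounds the smallest eigenvalue of $A_t$ from below. On $\BB$ there are finitely many purges, because each one halves $\kappa$.

\subsection{Main Results}
We first show that purging forces $\BB$ and that, on $\BB$, the algorithm is asymptotically a preconditioned stochastic gradient method on $\M$. We then exclude kinks, and finally saddle points.

Set $w_0=1$ and $\omega_{i,t}=w_i\prod_{i<l\le t}(1-w_l)$, so that $\sum_{i=0}^t\omega_{i,t}=1$. Define
\begin{align*}
\hat f_t(D)&=\sum_{i=1}^t\omega_{i,t}\,q(x_i,\alpha_i,D)+\omega_{0,t}\big(\tfrac12\Tr(D^TDA_0)-\Tr(D^TB_0)\big),\\
e_t&=\sum_{i=1}^t\omega_{i,t}\big(q(x_i,\alpha_i,D_t)-\ell(x_i,D_t)\big)\ge0,\qquad v_t=\hat f_t(D_t).
\end{align*}
The surrogate $\hat f_t$ differs from the objective in \eqref{eq:update} by a constant. The first half of the next lemma adapts an argument of \citet{mbps}.

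\begin{lemma}{\bf [Convergence of the surrogate and end of purging].}\label{lem:surrogate}
Almost surely, $v_t$ converges and $\sum_tw_{t+1}e_t<\infty$. If $\kappa>0$ and {\bf (N3)} holds, then $\Pr(\BB)=1$.
\end{lemma}
\begin{proof}
Since $\gamma\ge1$, we have $\max_{0\le i\le t}\omega_{i,t}=O(t^{-1/2})$. Hoeffding's inequality on a $1/t$-net of $\C$ and the Borel--Cantelli lemma give
$\sup_{\C}|\sum_{i\ge1}\omega_{i,t}\ell(x_i,\cdot)-f|=O(t^{-1/5})$ almost surely. Hence, for some $\eps_t=O(t^{-1/5})$,
\begin{equation}\label{eq:lln}
\hat f_t\ge f-\eps_t\ \text{ on }\C,\qquad |v_t-f(D_t)-e_t|\le\eps_t .
\end{equation}
Changing column $j$ of a dictionary in $\C$ changes $\hat f_t$ by at most $C(A_t[j,j]^{1/2}+\omega_{0,t})$. Let $b_t$ be this bound if column $j$ is purged at time $t$, and let $b_t=0$ otherwise. The thresholds decrease geometrically and the purge times increase geometrically, so $\sum_tb_t<\infty$. From $v_{t+1}\le\hat f_{t+1}(D_t)+b_{t+1}$ we obtain
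\[
v_{t+1}\le v_t-w_{t+1}e_t+w_{t+1}\eps_t+b_{t+1}+w_{t+1}\big(\ell(x_{t+1},D_t)-f(D_t)\big).
\]
The last terms are the increments of an $L^2$-bounded martingale, and $v_t$ is bounded. This proves the first claim.

Suppose that there are infinitely many purges. Along the purge times, \eqref{eq:lln} gives $f(D_t^{j\leftarrow0})\le v_t+o(1)$. By {\bf (N3)} and the conditional Borel--Cantelli lemma, infinitely many purges then satisfy $f(D_t)\le v_t-c_0+o(1)$. Since $v_t$ converges, \eqref{eq:lln} yields $e_i\ge c_0/2$ throughout infinitely many holding periods. The total weight of such a period tends to $\gamma\log(1+\eta)$, which contradicts $\sum_iw_{i+1}e_i<\infty$. So purging stops, and $\min_jA_t[j,j]$ eventually stays at or above the last threshold.
\end{proof}

An expansion like the next one is known for online EM \citep{cappe}. Here it is obtained without smoothness of $f$ or invertibility of $A_t$, because the $\ell_1$ penalty pushes the atoms against the curved boundary of $\C$.

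\begin{lemma}{\bf [Asymptotic form of the updates].}\label{lem:sgd}
Almost surely on $\BB$, there is an $n$ such that, for all large $t$, $s_t\in\OO_n$, $D_t=D(s_t)$, and
\begin{equation}\label{eq:sgd}
D_{t+1}=D_t-w_{t+1}H_t^{-1}g_{t+1}+O(w_{t+1}^2),
\end{equation}
where $H_t=H_{s_t}$ and $g_{t+1}=g(x_{t+1},D_t)$ is computed with the code $\alpha_{t+1}$.
\end{lemma}
\begin{proof}
Consider times after the last holding period. The optimality conditions for \eqref{eq:update} read $B_t-D_tA_t=D_t\diag\nu_t$, where $\nu_t\ge0$ and $\nu_t[j]=0$ if column $j$ has norm less than one.

Fix $j$ and multiply every $\alpha_i[j]$ by $1-\vartheta$, with $\vartheta=\min(1,\lambda/\bar a)$. The sum $\sum_{i\ge1}\omega_{i,t}q(x_i,\alpha_i,D_t)$ cannot decrease by more than $e_t$. Writing $d_j$ for column $j$ of $D_t$, we get
\begin{align*}
-e_t&\le\sum_{i\ge1}\omega_{i,t}\Big(\vartheta\alpha_i[j]\,d_j^T(x_i-D_t\alpha_i)+\tfrac12\vartheta^2\alpha_i[j]^2-\vartheta\lambda|\alpha_i[j]|\Big)\\
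&\le\vartheta\nu_t[j]+C\omega_{0,t}-\tfrac12\vartheta\lambda\sum_{i\ge1}\omega_{i,t}|\alpha_i[j]| .
\end{align*}
Therefore $\nu_t[j]\ge\frac{\lambda}{2\bar a}A_t[j,j]-C(e_t+\omega_{0,t})$. On $\BB$, there are thus $\bar e,\bar\nu>0$ such that $\min_j\nu_t[j]\ge\bar\nu$ whenever $t$ is large and $e_t<\bar e$.

At such a time $D_t\in\M$. For $\|d\|\le1=\|d_j\|$ we have $1-d_j^Td\ge\frac12\|d-d_j\|^2$, so convexity gives
\[
\hat f_t(D)-\hat f_t(D_t)\ge\ip{\nabla\hat f_t(D_t)}{D-D_t}\ge\tfrac12\bar\nu\|D-D_t\|^2\qquad(D\in\C).
\]
Moreover $\hat f_{t+1}(D_{t+1})\le\hat f_{t+1}(D_t)$, and $\hat f_{t+1}-\hat f_t$ is $Cw_{t+1}$-Lipschitz. Hence $\|D_{t+1}-D_t\|\le Cw_{t+1}$, and then $|e_{t+1}-e_t|\le Cw_{t+1}$.

Apply Lemma~\ref{lem:cross} to $e_t$ on each interval $(\eps/2,\eps)$ with $\eps<\bar e$. Since $\sum w_{t+1}e_t<\infty$ and $\sum w_t=\infty$, it gives $e_t\to0$. Thus $s_t$ eventually lies in one set $\OO_n$. Taylor's formula and \eqref{eq:direction} give \eqref{eq:sgd}.
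\end{proof}

We now exclude the kinks. The idea is that a random step taken at a concave kink benefits from the most favorable supergradient. A bounded total decrease therefore forces all supergradients to be small.

\begin{proposition}{\bf [Convergence to a single smooth point].}\label{prop:point}
Let $p$ be nondegenerate. The set $Z$ of zeros of $\grad f$ in $\M^\circ$ is finite and consists of regular critical points in $\M_\delta$. Almost surely on $\BB$, $D_t$ converges to a point of $Z$.
\end{proposition}
\begin{proof}
By {\bf (N4)} and {\bf (N5)}, $Z$ is compact and discrete. By {\bf (N1)} it lies in $\M_\delta$, and {\bf (N2)} makes the multipliers positive.

For $D\in\M$, let $\partial f(D)$ be the set of $V\in T_D$ such that
\[
f(\tilde D)\le f(D)+\ip V{\tilde D-D}+L\|\tilde D-D\|^2\qquad\text{for all }\tilde D\in\M .
\]
Every code satisfies $\ell(x,\tilde D)\le\ell(x,D)-\ip{r\alpha^T}{\tilde D-D}+\frac12\|(\tilde D-D)\alpha\|^2$, and the normal component of $\tilde D-D$ is $O(\|\tilde D-D\|^2)$. We can thus fix $L$ so that $\partial f(D)$ contains $\E\,g(x,D)$ for every measurable choice of codes. The map $\partial f$ has a closed graph, and it is bounded because $f$ is Lipschitz. Let $\Gamma(D)=\max_{V\in\partial f(D)}\|V\|$.

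Fix $n$ and work on the part of $\BB$ where Lemma~\ref{lem:sgd} holds with this $n$. At times when $s_t\in\OO_n$ and $D_t=D(s_t)$, put
\[
G_t=\E[g_{t+1}\mid\F_t],\qquad X_{t+1}=\max_{V\in\partial f(D_t)}\ip V{H_t^{-1}g_{t+1}},\qquad \psi_t=\E[X_{t+1}\mid\F_t].
\]
At other times, set these quantities to zero. The choice $V=G_t$ shows that $\psi_t\ge c\|G_t\|^2$. By \eqref{eq:sgd},
$f(D_{t+1})\le f(D_t)-w_{t+1}X_{t+1}+O(w_{t+1}^2)$.
The martingale $\sum w_{t+1}(X_{t+1}-\psi_t)$ converges and $f\ge0$, so
\begin{equation}\label{eq:psi}
\sum_tw_{t+1}\psi_t<\infty .
\end{equation}

Fix $i<j$. By \eqref{eq:psi} and {\bf (N1)}, the times with $0<\delta_{ij}(D_t)<\delta$ have finite total weight. By Lemma~\ref{lem:cross}, either $\delta_{ij}(D_t)>\delta/2$ eventually or $\delta_{ij}(D_t)<\delta$ eventually. In the second case the two columns are equal up to sign, except at times of finite total weight. Our convention on ties then gives $\sum w_t\alpha_t[j]^2<\infty$. This implies $A_t[j,j]\to0$, which is impossible on $\BB$. Hence $D_t\in\M_{\delta/2}$ for all large $t$.

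For such $t$ and any $V\in\partial f(D_t)$, let $W=\ip{V-G_t}{H_t^{-1}g_{t+1}}$. Then $X_{t+1}\ge\ip{G_t}{H_t^{-1}g_{t+1}}+\max(W,0)$. By {\bf (N2)},
\[
\psi_t\ge\tfrac12\E[\,|W|\mid\F_t]+\tfrac12\E[W\mid\F_t]\ge c\|V-G_t\|-C\|G_t\| .
\]
Since $\psi_t$ is bounded, this gives $\Gamma(D_t)^2\le C\psi_t$, so $\sum w_{t+1}\Gamma(D_t)^2<\infty$.

Every point of $\M\setminus Y$ is a limit of points of $\M^\circ\setminus Y$. As the graph of $\partial f$ is closed, $\Gamma\ge c_0$ on $\M\setminus Y$. On the compact set $Y$, $\Gamma$ dominates the continuous function $\|\grad f\|$. Thus $\Gamma$ is bounded away from zero outside any neighborhood of $Z$, and the times spent there have finite total weight. Lemma~\ref{lem:cross} shows that the distance from $D_t$ to $Z$ tends to zero. Since $Z$ is finite and $D_{t+1}-D_t\to0$, the sequence converges.
\end{proof}

We turn to the dynamics near a regular critical point $D^\star$. Write $\mu=\mu(D^\star)$ and $s^\star=S(D^\star)$. After the last holding period, and while $s_t$ is near $s^\star$,
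\begin{equation}\label{eq:markov}
s_{t+1}=s_t+w_{t+1}F(s_t,x_{t+1}),\qquad F(s,x)=S(x,D(s))-s .
\end{equation}
By Lemma~\ref{lem:reg}, $F$ is bounded and Lipschitz in $s$, uniformly in $x$. The mean field $h(s)=\E F(s,x)$ vanishes at $s^\star$ and is strictly differentiable there. Its derivative is $J=S'D'-I$, where $D'=D'(s^\star)$.

If $S(D)=(A,B)$, then $\nabla f(D)=DA-B$. Differentiating shows that $(\dot A,\dot B)=S'U$ satisfies $P_{D^\star}(\dot B-D^\star\dot A)=HU-QU$. By \eqref{eq:ift},
\begin{equation}\label{eq:jac}
D'S'=I-H^{-1}Q\quad\text{on }T_{D^\star}.
\end{equation}
The operator $H^{-1}Q$ is diagonalizable with real eigenvalues, the smallest being $\mu$. The products $S'D'$ and $D'S'$ have the same Jordan blocks for nonzero eigenvalues. Hence the eigenvalues of $J$ are real and at most $-\mu$. If $\mu<1$, then $-\mu$ is a semisimple eigenvalue of $J$.

The next lemma both excludes saddle points and bounds the rate from below. The idea of comparing two runs that differ in one random draw comes from \citet{jin}. Here the differing draw is a data point, and the two runs share all later samples.

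\begin{lemma}{\bf [Persistence of the leading mode].}\label{lem:couple}
Suppose that $\mu<1$, and that $\ip U{g(x,D^\star)}$ is not almost surely zero for some $U$ with $QU=\mu HU$. Let $\beta\ge0$ and $\beta>\gamma\mu$. Then $s^\star$ has an open neighborhood $\NN$ such that
\[
\Pr\big(\BB,\ s_t\in\NN\text{ for all large }t,\ s_t-s^\star=O(t^{-\beta})\big)=0 .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projector of $J$ for $-\mu$. Choose an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, for which $\Pi$ is orthogonal and $(Jz,z)\le-(\mu+b)|z|^2$ on $\ker\Pi$, for some $b>0$.

By \eqref{eq:jac}, the linear form $l(z)=\ip{HU}{D'z}$ satisfies $l\circ J=-\mu l$, so $l=l\circ\Pi$. By \eqref{eq:direction}, $l(F(s^\star,x))=-\ip U{g(x,D^\star)}$, which is centered and not almost surely zero. Hence $\Pi F(s^\star,x)$ is not almost surely constant. There is therefore a $\zeta\in(0,1/2]$ such that, for all $s$ near $s^\star$, two independent samples $x,\tilde x$ satisfy
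\begin{equation}\label{eq:cone}
|\Pi(F(s,x)-F(s,\tilde x))|\ge\zeta|F(s,x)-F(s,\tilde x)|>0
\end{equation}
with probability at least $\zeta$. Fix $\eps\in(0,b/4)$ with $\gamma(\mu+\eps)<\beta$. Let $\NN$ be a ball around $s^\star$ on which the preceding statement holds and
\[
|h(s)-h(\tilde s)-J(s-\tilde s)|\le\eps\zeta e^{-2}|s-\tilde s| .
\]
For $s\in\NN$, let $P_t(s)$ be the probability that \eqref{eq:markov}, started from $s$ at time $t$, stays in $\NN$ and satisfies $s_i-s^\star=O(i^{-\beta})$. We claim that $P_t(s)\le1-\zeta/4$ for all large $t$, uniformly in $s$.

Run two copies from $s$, with independent samples at time $t+1$ and common samples afterwards. Let $\Delta_i$ be their difference, and put $X_i=\log(|\Pi\Delta_i|/|\Delta_i|)$. Condition on a first step satisfying \eqref{eq:cone}, so that $X_{t+1}\ge\log\zeta$. Let $\tau$ be the first time $i\ge t+1$ at which a copy is outside $\NN$ or $X_i<\log\zeta-2$. For $i<\tau$, we have $|\Delta_{i+1}-\Delta_i|\le Cw_{i+1}|\Pi\Delta_i|$. Taylor's formula gives, with $w=w_{i+1}$,
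\begin{align}
\log|\Pi\Delta_{i+1}|-\log|\Pi\Delta_i|&\ge-w(\mu+\eps)+w\xi_{i+1}-Cw^2,\label{eq:top}\\
\log|\Delta_{i+1}|-\log|\Delta_i|&\le-w\big(\mu+b(1-e^{2X_i})-\eps\big)+w\tilde\xi_{i+1}+Cw^2 .\nonumber
\end{align}
Here $\xi$ and $\tilde\xi$ are the centered parts of the first-order terms, set to zero from $\tau$ on. They are martingale differences bounded by a constant independent of $s$ and $t$.

When $X_i\le\log\zeta$, the difference of the two drifts is at least $w(3b/4-2\eps)>0$. For large $t$, one step changes $X_i$ by less than $1$. Also, by Doob's inequality, with probability at least $1/2$ the sums of $w_{i+1}(\xi_{i+1}-\tilde\xi_{i+1})-2Cw_{i+1}^2$ over all intervals of times after $t$ exceed $-1$. On this event $X_i>\log\zeta-2$ for all $i\le\tau$, as one sees by summing from the last time at which $X$ was at least $\log\zeta$.

If moreover both copies stay in $\NN$, then $\tau=\infty$. Since $\sum w_i\xi_i$ converges, \eqref{eq:top} gives $|\Delta_i|\ge i^{-\gamma(\mu+\eps)+o(1)}$, so $i^\beta|\Delta_i|\to\infty$. Thus, with probability at least $\zeta/2$, one of the two copies fails the event defining $P_t(s)$. This gives $2(1-P_t(s))\ge\zeta/2$, as claimed.

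Let $E_n$ be the event that, from time $n$ on, there is no purge or holding period, $s_t\in\NN$, and $s_t-s^\star=O(t^{-\beta})$. Then $\Pr(E_n\mid\F_t)\le1-\zeta/4$ for all large $t$. By L\'evy's zero--one law, $\Pr(E_n)=0$. The event in the lemma is contained in $\bigcup_nE_n$.
\end{proof}

We can now prove the main result.

\begin{theorem}{\bf [Convergence to a strict local minimizer].}\label{th:main}
Let $p$ be nondegenerate, and let the initialization be arbitrary. The following statements hold almost surely if $\kappa>0$, and almost surely on $\BB$ if $\kappa=0$.
\begin{enumerate}
\item $D_t$ converges to a strict local minimizer $D^\star$ of $f$ on $\C$, with $D^\star\in\M^\circ$ and $\mu(D^\star)>0$.
\item There are finitely many purges, and {\bf (B)} and {\bf (C)} hold along the trajectory for all large $t$.
\item The exact exponent of convergence is
\[
\limsup_{t\to\infty}\frac{\log\|D_t-D^\star\|}{\log t}=-\min\Big\{\gamma\mu(D^\star),\frac12\Big\}.
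\]
\end{enumerate}
Conversely, for every $p$, the event $\BB$ holds almost surely whenever $D_t$ converges to a strict local minimizer.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:surrogate} and Proposition~\ref{prop:point}, we may fix $D^\star\in Z$ and work on $\BB\cap\{D_t\to D^\star\}$. For large $t$, the vector $z_t=s_t-s^\star$ satisfies
\begin{equation}\label{eq:linear}
z_{t+1}=z_t+w_{t+1}\big(-z_t+S(D_t)-S(D^\star)+\xi_{t+1}\big),
\end{equation}
where the $\xi_t$ are bounded martingale differences. Lemma~\ref{lem:stable}, with matrix $-I$ and $\beta=0$, gives $s_t\to s^\star$.

By {\bf (N2)}, $\ip U{g(x,D^\star)}$ is not almost surely zero for any nonzero $U\in T_{D^\star}$. Lemma~\ref{lem:couple} with $\beta=0$ therefore excludes $\mu<0$, while {\bf (N5)} excludes $\mu=0$. This proves the first statement. The second follows because $A_t\to\E[\alpha\alpha^T]\succeq c_0I$ and $D_t$ eventually stays in a compact subset of $\M^\circ$.

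Since $h(s_t)=Jz_t+o(\|z_t\|)$, Lemma~\ref{lem:stable} gives $z_t=o(t^{-\beta})$ for every $\beta<\min(\gamma\mu,1/2)$. The same bound holds for $D_t-D^\star=D(s_t)-D(s^\star)$. This is the upper bound in the third statement.

Suppose that $\gamma\mu<\beta<1/2$. If $D_t-D^\star=o(t^{-\beta})$, then \eqref{eq:linear} and Lemma~\ref{lem:stable} give $z_t=o(t^{-\beta})$. By Lemma~\ref{lem:couple}, this has probability zero. Taking rational $\beta\downarrow\gamma\mu$ proves the lower bound when $\gamma\mu<1/2$.

For the remaining case, we show that $E=\BB\cap\{D_t-D^\star=o(t^{-1/2})\}$ is a null event. Let $I_t$ be the indicator that $s_t$ lies in a small fixed ball around $s^\star$ and $D_t=D(s_t)$. Put
\[
\chi_{t+1}=I_tH_t^{-1}\big(g_{t+1}-\grad f(D_t)\big),\qquad M_t=\sqrt t\sum_{i=t}^{2t-1}w_{i+1}\chi_{i+1}.
\]
The $\chi_t$ are bounded martingale differences, so $M_t$ is bounded in $L^4$. By {\bf (N2)} and continuity, $\E[\|\chi_{t+1}\|^2\mid\F_t]\ge cI_t$. On $E$ we have $I_t=1$ eventually and $\grad f(D_t)=o(t^{-1/2})$, so summing \eqref{eq:sgd} gives $M_t\to0$. Choose $E_t\in\F_t$ with $\Pr(E_t\triangle E)\to0$. Then $\E[\|M_t\|^2\mathbf 1_{E_t}]\to0$. On the other hand, orthogonality of martingale increments gives
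\[
\E[\|M_t\|^2\mathbf 1_{E_t}]\ge c\min_{t\le i<2t}\Pr(E_t,\ I_i=1)\longrightarrow c\,\Pr(E).
\]
Hence $\Pr(E)=0$.

For the converse, let $D_t$ converge to a strict local minimizer $D^\star$. Rescaling the codes shows that shrinking a column cannot decrease $f$. By strictness, setting column $j$ of $D^\star$ to zero strictly increases $f$. Every code satisfies $\ell(x,D^{j\leftarrow0})-\ell(x,D)\le C|\alpha[j]|$, so $\E[\alpha_{t+1}[j]^2\mid\F_t]\ge c$ for all large $t$. The martingale part of $A_t[j,j]$ tends to zero by Lemma~\ref{lem:stable}. Thus $\liminf A_t[j,j]\ge c$.
\end{proof}

The third statement describes the role of forgetting: for a given limit, the exponent $1/2$ is attained if and only if $\rho\ge1/(2\mu)-1$.

Part of the theorem survives without nondegeneracy. For a density, the structure of the Lasso forces the noise to excite every direction of negative curvature.

\begin{proposition}{\bf [Avoidance of saddle points for every density].}\label{prop:density}
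Let $p$ have a density with respect to Lebesgue measure, or to the uniform measure on a sphere centered at $0$. Almost surely on $\BB$, $D_t$ does not converge to a strict saddle point, isolated or not.
\end{proposition}
\begin{proof}
Let $D$ be a regular critical point, and let $U\in T_D$ satisfy $r^TU\alpha=0$ almost surely. Consider a pair $(\Lambda,\sigma)$ of positive probability with $\Lambda\ne\emptyset$. Let $G=D_\Lambda^TD_\Lambda$, and let $P^\perp$ project onto the orthogonal complement of the range of $D_\Lambda$. By \eqref{eq:code}, the polynomial
\[
x\mapsto\big(P^\perp x+\lambda D_\Lambda G^{-1}\sigma\big)^T\,U_\Lambda\,G^{-1}\big(D_\Lambda^Tx-\lambda\sigma\big)
\]
vanishes on a set of positive measure. It is therefore zero or, in the case of a sphere of radius $R$, a constant multiple of $\|x\|^2-R^2$. Its quadratic part has trace zero, so it is zero in both cases. The vectors $P^\perp x$ and $D_\Lambda^Tx$ can be varied independently, and hence $U_\Lambda^Tr=0$.

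The subtracted term in \eqref{eq:hess} is then the squared norm of a projection of $U\alpha$, so $\ip U{QU}\ge0$. Consequently, Lemma~\ref{lem:couple} applies with $\beta=0$ at every strict saddle point $D^\star$. Countably many of the resulting neighborhoods cover all the points $S(D^\star)$. Finally, $D_t\to D^\star$ implies $s_t\to S(D^\star)$ by \eqref{eq:linear} and Lemma~\ref{lem:stable}.
\end{proof}

\section{Nondegeneracy of Typical Data}\label{sec:typical}
Fix a sphere $\Sigma=\{x:\|x\|=R\}\subset K$ with $R>\lambda$. For normalized data, $R=1$. Suppose that column $j$ of $D^0\in\M$ differs from all other columns up to sign. By \eqref{eq:kkt}, for $(x,D)\in\R^m\times\M$ near $(Rd^0_j,D^0)$ we have $\Lambda=\{j\}$ and, for $U\in T_D$,
\begin{equation}\label{eq:one}
\alpha[j]=d_j^Tx-\lambda>0,\qquad \ell(x,D)=\tfrac12\|x\|^2-\tfrac12\alpha[j]^2,\qquad \ip{g(x,D)}U=-\alpha[j]\,x^Tu_j .
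\end{equation}
Samples in this region act on one atom at a time.

\subsection{Data Spread Over a Sphere}
\begin{lemma}{\bf [The first three conditions].}\label{lem:spread}
Let $\mathcal P_1,\mathcal P_2,\dots$ be sets of distributions on $K$ such that $\liminf_n\inf_{p\in\mathcal P_n}p(O)>0$ for every open set $O$ meeting $\Sigma$. Then there are $\delta,c_0>0$ and $n_0$ such that {\bf (N1)}--{\bf (N3)} hold for all $p\in\mathcal P_n$ with $n\ge n_0$.
\end{lemma}
\begin{proof}
For each condition we take a sequence of counterexamples $(p_n,D_n)$ with constants tending to zero. After passing to a subsequence, $D_n\to D$, the column indices involved are fixed, and $\liminf p_n(O)>0$ for every open $O$ meeting $\Sigma$.

{\bf (N1).} Suppose that $0<\delta_{ij}(D_n)\to0$ and $\E_{p_n}g(x,D_n)\to0$. Let $d=d_i$ and $I=\{l:d_l=\pm d\}$. After changing signs of columns, $d_l=d$ for $l\in I$. Put
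\[
\tau_n=\max_{l\in I}\|d_{n,l}-d_{n,i}\|>0,\qquad u_{n,l}=(d_{n,l}-d_{n,i})/\tau_n\ \ (l\in I),\qquad u_{n,l}=0\ \ (l\notin I).
\]
Then $|d_{n,l}^Tu_{n,l}|\le\tau_n/2$, so a subsequence of $U_n$ converges to a nonzero $U\in T_D$. Uniformly in $x$,
\[
-\ip{g(x,D_n)}{U_n}=\sum_{l\in I}\alpha[l]\,r^Tu_{n,l}+O(\tau_n).
\]
By \eqref{eq:kkt}, each term of the sum equals $(\lambda|\alpha[l]|-\alpha[l]r^Td_{n,i})/\tau_n\ge0$.

For $x$ in a small closed ball around $Rd$, the residual converges uniformly to $x-(d^Tx-\lambda)d$. For large $n$, the code is then nonnegative and supported on those $l\in I$ that maximize $r^Tu_{n,l}$, and the sum of its entries tends to $d^Tx-\lambda$. On this ball the displayed sum converges uniformly to $(d^Tx-\lambda)\max_{l\in I}x^Tu_l$. This function has a positive lower bound on some open set meeting $\Sigma$. Hence $\liminf\,(-\ip{\E_{p_n}g}{U_n})>0$, a contradiction. This fixes $\delta$.

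{\bf (N2).} Let $D_n\in\M_{\delta/2}$, and let unit vectors $U_n\in T_{D_n}$ converge to $U$, with $u_j\ne0$. By \eqref{eq:one}, $|\ip{g(x,D_n)}{U_n}|\ge c$ for large $n$ on a fixed open set meeting $\Sigma$ near $Rd_j$. So its mean cannot tend to zero. The same argument applies to $(\alpha^Ta_n)^2$ for unit vectors $a_n\in\R^k$.

{\bf (N3).} Choose a unit vector $d$ different from all $\pm d_l$. On $\C$ we have $\|\alpha\|_1\ge\|D\alpha\|$, so $\ell(Rd,\cdot)\ge\lambda R-\lambda^2/2$. Equality holds if and only if $\pm d$ is a column. By continuity, there is a ball $O$ around $Rd$ such that
\[
\ell(x,D_n^{j\leftarrow0})-\ell(x,D_n^{j\leftarrow y/\|y\|})\ge c\qquad(x,y\in O,\ n\text{ large}).
\]
The left side is nonnegative for all $x$. Thus each $y\in O$ lowers the cost by at least $c\,p_n(O)$, a contradiction.
\end{proof}

\subsection{Gradients Near the Kinks}
For an arbitrary $p$, the cost need not be semialgebraic, and its gradient may have many limits at a point of $\M\setminus\M^\circ$. The next lemma shows that these limits still form a small set. Its proof uses the random sampling argument of \citet{dudley} for packing numbers; one dimension is gained by working on a level set of $\varphi$.

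\begin{lemma}{\bf [Limiting gradients are negligible].}\label{lem:limits}
For any $p$ on $K$, let $\LL$ be the set of limits $(D,V)$ of sequences $(D_i,\grad f(D_i))$ with $D_i\in\M^\circ$ and $D\notin\M^\circ$. Then $\LL$ has zero $N$-dimensional Hausdorff measure.
\end{lemma}
\begin{proof}
We may assume that $\M^\circ\ne\M$, so $\varphi$ is not constant on $\M$. The vector $u(x,D)=(D,g(x,D))$ lies in a cube $[-b,b]^{2mk}$. A \emph{test} is a triple $(x,\iota,y)$, and its outcome at $D\in\M^\circ$ records whether $u(x,D)[\iota]>y$. Draw $x\sim p$, a uniform coordinate $\iota$ and a uniform $y\in[-b,b]$, independently. This test distinguishes $D$ from $\tilde D$ with probability at least $c\|\E u(x,D)-\E u(x,\tilde D)\|$.

Take $n$ points of $\LL$ at mutual distances greater than $\eps\in(0,1)$, with approximating sequences $(D_i^a)_i$ for $1\le a\le n$. Draw $n'=\lceil C\eps^{-1}\log(2n)\rceil$ independent tests. For each large $i$, a union bound shows that they distinguish all pairs among $D_i^1,\dots,D_i^n$ with probability at least $1/2$. Hence some realization of the tests does so for infinitely many $i$. Fix it, and pass to a subsequence along which the vector of outcomes at $D_i^a$ depends only on $a$.

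Let $W_a\subset\M^\circ$ be the semialgebraic set of dictionaries with the $a$-th vector of outcomes. By the Tarski--Seidenberg theorem, $\varphi(W_a)\subset(0,\infty)$ is a finite union of points and intervals. It accumulates at $0$, so it contains all small positive numbers. For small $\tau>0$, all the sets $W_a$ therefore meet the algebraic set $\M\cap\{\varphi=\tau\}$, which has dimension at most $N-1$.

By \eqref{eq:kkt}, \eqref{eq:code} and Cramer's rule, the outcome of a test is determined by the signs of finitely many polynomials in $D$. Their number and degrees are bounded in terms of $m$ and $k$. Theorem~\ref{th:bpr} gives $n\le C(n')^{N-1}$, and so $n=O(\eps^{-(N-1/2)})$. Thus $\LL$ can be covered by $o(\eps^{-N})$ balls of radius $\eps$.
\end{proof}

Call a cost \emph{good} on an open set $\VV\subset\M$ if two properties hold. First, its gradient does not tend to zero along any sequence in $\M^\circ$ converging to a point of $\VV\setminus\M^\circ$. Second, the zeros of its gradient in $\VV\cap\M^\circ$ are smooth points at which the gradient has an invertible derivative.

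\begin{lemma}{\bf [Transversality].}\label{lem:sard}
Let $f$ be the cost of a finite nonnegative measure on $K$, with respect to which smooth points are defined. Let $\Phi_\theta(D)$ be a $C^\infty$ function of $(D,\theta)\in\VV\times\Theta$, where $\Theta$ is a manifold. Suppose that $\theta\mapsto\grad\Phi_\theta(D)\in T_D$ is a submersion for every $D\in\VV$. Then $f+\Phi_\theta$ is good on $\VV$ for almost every $\theta$.
\end{lemma}
\begin{proof}
We first show that almost every $D\in\M^\circ$ is smooth. Fix $x$, $\sigma$, a set $\Lambda$ of size at most $m$, and $j\in\Lambda$. The numerator of $\alpha[j]$ in \eqref{eq:code} is a polynomial in $D$. It is nonzero when $D_\Lambda$ is orthonormal and $d_j^Tx=0$, so its zeros form a null subset of $\M$. Fubini's theorem gives the claim.

By the implicit function theorem, $\VV\times\Theta$ is covered by countably many charts of the following kind. In each, $\theta=(\theta',\theta'')$ with $\theta'\in\R^N$, and the equation $V+\grad\Phi_\theta(D)=0$ is equivalent to $\theta'=\Psi(D,V,\theta'')$ for a $C^\infty$ map $\Psi$. Fix a chart and $\theta''$.

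A value of $\theta'$ that violates the first property lies in the image of $\LL$ under $\Psi(\cdot,\cdot,\theta'')$. This image is null by Lemma~\ref{lem:limits}.

For the second property, consider the locally Lipschitz map $\theta'(D)=\Psi(D,\grad f(D),\theta'')$ between $N$-dimensional manifolds. It sends the nonsmooth points to a null set. At a smooth point, differentiate the identity $\grad f(D)+\grad\Phi_{\theta'(D),\theta''}(D)=0$. This shows that the derivative of $\theta'(\cdot)$ is singular exactly when that of $\grad(f+\Phi_\theta)$ is. The image of such points is null by the area formula.

The set of bad $\theta$ is the projection of a Borel set, hence Lebesgue measurable. Fubini's theorem completes the proof.
\end{proof}

\subsection{Training Sets and Distributions}
\begin{theorem}{\bf [Nondegeneracy is typical].}\label{th:typical}
Let $\pi$ be a distribution on $K$ whose support contains $\Sigma$, and which has a density with respect to Lebesgue measure or to the uniform measure on $\Sigma$.
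\begin{enumerate}
\item Let $y_1,y_2,\dots$ be independent samples of $\pi$. Almost surely, the uniform distribution on $y_1,\dots,y_n$ is nondegenerate for all large $n$.
\item For each $\eps\in(0,1]$ there are finitely many bounded functions $\chi_l$ with $\int\chi_l\,d\pi=0$ such that, for \emph{every} distribution $p_0$ on $K$,
\[
p_\theta=(1-\eps)p_0+\eps\Big(1+\sum_l\theta_l\chi_l\Big)\pi
\]
is nondegenerate for almost every $\theta$ in a neighborhood of $0$.
\item Among distributions on $K$ that give no mass to hyperplanes, the nondegenerate ones form an open set for the total variation distance.
\end{enumerate}
In particular, nondegenerate distributions are dense in total variation among all distributions on $K$. They are open and dense among densities on $\Sigma$, and among densities on the ball that it bounds.
\end{theorem}
\begin{proof}
In the first case, apply Lemma~\ref{lem:spread} to the empirical distributions, using the law of large numbers on a countable base of open sets. In the second, apply it with $\mathcal P_n=\{p:p\ge\eps\pi/2\}$ for all $n$. This gives {\bf (N1)}--{\bf (N3)}, with a $\delta$ that does not depend on large $n$, on $p_0$ or on small $\theta$. By {\bf (N1)}, the points of $\M^\circ$ with small gradient lie in the compact set $\M_\delta$. So {\bf (N4)} and {\bf (N5)} hold, with a smaller $c_0$, once the cost is good on each member of an open cover of $\M_\delta$.

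Let $D^0\in\M$ have columns that are distinct up to sign. Choose a neighborhood $\VV$ of $D^0$ and disjoint open balls $O_j$ around $Rd_j^0$ on which \eqref{eq:one} holds.

\emph{Training sets.} By \eqref{eq:one}, a point $y\in O_j$ contributes $-\frac1n(d_j^Ty-\lambda)(I-d_jd_j^T)y$ to column $j$ of the gradient. At $(y,D)=(Rd^0_j,D^0)$, the derivative of this vector as $y$ moves in a direction $u\perp d_j^0$ is $-(R-\lambda)u/n$. After shrinking $\VV$ and the $O_j$, independently of $n$, the contribution of one point in each $O_j$ therefore satisfies the hypothesis of Lemma~\ref{lem:sard}. Here $\Theta$ is $\prod_jO_j$ or $\prod_j(O_j\cap\Sigma)$.

Fix a countable family of such sets $\VV$ covering all possible $D^0$. For each $\VV$, each $n$ and each $k$-tuple of distinct indices, condition on the other $n-k$ samples and apply Lemma~\ref{lem:sard}. It follows that, almost surely, the empirical cost is good on $\VV$ whenever every $O_j$ contains a sample. This is the case for all large $n$. Finitely many of the sets $\VV$ cover $\M_\delta$, which proves the first statement.

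\emph{Perturbations.} Let $O=\bigcup_jO_j$. For each $U$ in a basis of $T_{D^0}$, let $\chi_U$ vanish outside $O$ and equal, on $O$, the function $\ip U{g(\cdot,D^0)}$ minus its $\pi$-average over $O$. The matrix with entries $\int\ip{\tilde U}{g(x,D^0)}\chi_U(x)\,d\pi$ is $\pi(O)$ times the covariance matrix of $g$ on $O$. It is invertible: by \eqref{eq:one}, for $U\ne0$ the function $\ip U{g(\cdot,D^0)}$ is continuous on $O$ and not constant on $O\cap\Sigma$. After shrinking $\VV$, the function
\[
\Phi_\theta(D)=\eps\sum_U\theta_U\int\ell(x,D)\chi_U(x)\,d\pi
\]
satisfies the hypothesis of Lemma~\ref{lem:sard}.

Cover $\M_\delta$ by finitely many such sets $\VV$, and collect all their functions $\chi_U$. For each $\VV$, fix the parameters attached to the other sets and apply Lemma~\ref{lem:sard}. The smooth points in $\M^\circ$ do not depend on $\theta$, since $\pi$ gives no mass to hyperplanes. Fubini's theorem proves the second statement.

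\emph{Openness.} Conditions {\bf (N1)}--{\bf (N4)} involve means of uniformly bounded functions. They persist, with $c_0/2$ and a smaller set $Y$, under small changes in total variation. If hyperplanes have no mass, every point of $\M^\circ$ is smooth, so $f$ is $C^2$ on $\M^\circ$ by Lemma~\ref{lem:reg}. By \eqref{eq:code}, its first two derivatives on the compact set $Y$ are also means of uniformly bounded functions. Hence {\bf (N5)} persists.
\end{proof}

The exponent in Theorem~\ref{th:main} has no positive lower bound that is uniform in $p$. Indeed, for $k=1$ and the uniform distribution on $\Sigma$, the cost is constant on $\M$ and the multiplier is positive. Nondegenerate densities close to this one have $\mu$ arbitrarily close to $0$ at every critical point.

\section{Conclusion}
For typical data, online dictionary learning with purging converges almost surely to a strict local minimizer, with an exponent determined by the curvature at the limit. Strong convexity of the surrogates and uniqueness of the codes are then consequences of the dynamics. The basic algorithm behaves in the same way unless an atom dies out. The analysis assumes independent sampling and exact minimization of the surrogate. It does not bound the training set size required in Theorem~\ref{th:typical} or the length of the transient phase, and these questions remain open.

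\appendix
\section{Theorems and Useful Lemmas}
We use one result from real algebraic geometry and two standard lemmas from stochastic approximation.

\begin{theorem}{\bf [Sign conditions on a variety, \citealp{bpr}].}\label{th:bpr}
Let $X\subset\R^n$ be a real algebraic set of dimension $n'$, defined by polynomials of degree at most $d$. Then $s$ polynomials of degree at most $d$ take at most $\sum_{j=0}^{n'}\binom sj4^jd(2d-1)^{n-1}$ distinct sign vectors in $\{-1,0,1\}^s$ on $X$.
\end{theorem}

\begin{lemma}{\bf [Crossing an interval].}\label{lem:cross}
Let $a<b$, and let $(u_t)$ be a real sequence with $u_{t+1}-u_t\le Cw_{t+1}$ whenever $t$ is large and $u_t<b$. If $\sum_tw_{t+1}\mathbf 1\{a<u_t<b\}<\infty$, then $u_t>a$ for all large $t$, or $u_t<b$ for all large $t$.
\end{lemma}
\begin{proof}
Otherwise there are infinitely many disjoint passages from $(-\infty,a]$ to $[b,\infty)$. Since $w_t\to0$, each late passage adds at least $(b-a)/(2C)$ to the sum.
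\end{proof}

\begin{lemma}{\bf [Stable recursions].}\label{lem:stable}
Let $J$ be a matrix whose eigenvalues are real and at most $-\mu<0$. Let $0\le\beta<\min(\gamma\mu,1/2)$, and let $(\xi_t)$ be bounded martingale differences. Almost surely, every sequence satisfying
\[
z_{t+1}=z_t+w_{t+1}\big(Jz_t+\xi_{t+1}+o(\|z_t\|+t^{-\beta})\big)
\]
is $o(t^{-\beta})$.
\end{lemma}
\begin{proof}
The martingale $\sum t^\beta w_t\xi_t$ converges. By summation by parts, $T_t=\sum_{i>t}w_i\xi_i=o(t^{-\beta})$. The sequence $y_t=z_t+T_t$ satisfies the same recursion without $\xi$. Choose $\mu'<\mu$ with $\gamma\mu'>\beta$, and an inner product for which $(Jy,y)\le-\mu'|y|^2$. Then $u_t=t^\beta|y_t|$ satisfies $u_{t+1}\le(1-c/t)u_t+o(1/t)$ for some $c>0$. Hence $u_t\to0$.
\end{proof}

\end{document}
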